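\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}

\begin{document}

\title{Computing Finite-Field Sums over the Gaussian Multiple-Access Channel: The Cost of a Fixed Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ transmitters of power $P$ on a real Gaussian multiple-access channel with unit noise. The receiver wants the sum of their independent uniform messages over a field of characteristic $p$. Lattice codes come within a constant of the cut-set bound if $p$ may grow. We prove that no code does so if $p$ is fixed: for every $K\geq 2$, a positive fraction of the degrees of freedom is lost. For $P\geq p^2$, a punctured lattice code achieves the rate
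$R^*=\log p\cdot\log(1+KP)/\log(Kp^2)$.
In the same range, the capacity is less than $3R^*$, and for fixed $p$ its ratio to $R^*$ tends to one as $K\to\infty$, uniformly in $P$. For the exclusive-or over a channel whose gains are $\pm1$ and unknown to the transmitters, $R^*$ is the exact capacity when $P\geq4$ and $K$ is a power of two. For two users, this capacity is $\frac13\log(1+2P)$. With known gains and finite $K$, our bounds do not coincide.
\end{abstract}

\section{Introduction}

A relay that hears several neighbors at once often needs only one combination of their messages. Physical-layer network coding \cite{ZLL} and computation coding \cite{NG07} let the channel form that combination. The original example is the bitwise exclusive-or (XOR) of two packets.

Nam, Chung, and Lee \cite{NCL} carried out this idea for two classes of relay networks with interference. In linear finite-field symmetric networks, each relay decodes a finite-field sum at the capacity of its channel, with no restriction on the field. In Gaussian networks, each relay decodes a sum of lattice points. With $K$ inputs of power $P$, the rate is $\frac12\log(\frac1K+P)$; see also \cite{WNPS,NG11,ZG}. This rate is close to the cut-set bound $\frac12\log(1+P)$, and Nazer and Gastpar \cite{NG11} showed that the lattice sum can be identified with a sum over a prime field. The Gaussian multiple-access channel (MAC) thus appears to be nearly as good as a finite-field one. The binary deterministic model \cite{ADT} suggests the same, since it delivers the XOR at the cut-set rate.

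In \cite{NG11}, however, the prime belongs to the code design and grows with the block length. In a network code, the field is usually given, and it usually has characteristic two. Achievable rates are known for that case. Hern and Narayanan \cite{HN} studied multilevel binary codes. Jeon, Wang, and Gastpar \cite{JWG} computed the arithmetic sum of the message symbols, which yields the XOR of two users with $2/3$ of a degree of freedom. To our knowledge, the only available converse is the cut-set bound, as in \cite[Sec.~XI]{NG11}, and it does not depend on the field. It has therefore been unclear whether a given field entails any loss.

In this paper, we show that it does, and we determine the size of the loss. For every fixed characteristic $p$ and every $K\geq2$, the gap to the cut-set bound grows in proportion to $\log P$. For $P\geq p^2$, we give a code whose rate is within a factor of three of the capacity and is asymptotically optimal as $K\to\infty$ with $p$ fixed. In particular, at any fixed $P\geq4$, the XOR capacity tends to exactly one bit per channel use as the number of users grows, although the lattice rate exceeds $\frac12\log P$. The upper bounds hold for all codes, structured or not.

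We then consider the XOR when the transmitters do not know the signs of their channel gains. For $P\geq4$, our code achieves the capacity of this channel when $K$ is a power of two, and is within $2.5\%$ of it for all other $K$.

The proofs draw on several earlier ideas. The code combines K\"orner--Marton binning \cite{KM} with shaping, as in \cite{PP,Lim}, and is analyzed by the method of \cite{YAG}. What we add is the use of a lattice whose rank exceeds the block length. Our bound for few users rests on the principle that an integer vector with high entropy modulo a prime must gain entropy under addition. Green, Manners, and Tao \cite{GMT} proved such a statement modulo two, and the underlying estimates for sums of dilates are due to Bukh \cite{Bukh} and, for entropy, to Wu, Shamai, and Verd\'u \cite{WSV}. These estimates lose constant factors. To find the right constant, we combine independent partial sums by integer matrices with orthogonal rows whose rank drops by half modulo $p$. Entropy growth under real Hadamard transforms was used for another purpose in \cite{HAT}.

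Section \ref{sec:model} gives the model. Section \ref{sec:main} proves the bounds for the ordinary Gaussian MAC, and Section \ref{sec:sign} treats unknown polarities. Section \ref{sec:concl} states what remains open.

\section{Computation over the Gaussian MAC}\label{sec:model}

\subsection{System model and notations}

Over a block of $n$ channel uses, the receiver observes
\begin{equation}\label{eq:mac}
Y=\sum_{i=1}^K X_i+Z_1 ,
\end{equation}
where $X_i\in\mathbb{R}^n$ and $\|X_i\|^2\leq nP$. Throughout, $Z_\tau$ and $Z'_\tau$ denote $\mathcal{N}(0,\tau \mathbf{I}_n)$ vectors that are independent of each other and of all messages. Logarithms are to base two unless a base is shown, and $C(x)=\frac12\log(1+x)$. The letter $p$ denotes a prime.

\subsection{Coding for the finite-field sum}

The messages $W_1,\ldots,W_K$ are independent and uniform on $\F_p^k$. User $i$ sends $X_i=X_i(W_i)$. The encoders are arbitrary and may differ from user to user. The receiver estimates
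\[
M=W_1+\cdots+W_K\in\F_p^k
\]
from $Y$, with average error probability $P_e$. We write $L=k\log p$ for the number of bits in a message. A rate $R$ is \emph{achievable} if there is a sequence of codes with $n\to\infty$, $P_e\to0$, and $\liminf L/n\geq R$. The supremum of the achievable rates is the \emph{computation capacity} $C_p(K,P)$. The cut-set bound is $C_p(K,P)\leq C(P)$.

The additive group of $\F_{p^r}$ is $\F_p^r$, and a nonzero coefficient can be absorbed into an encoder. Hence $C_p(K,P)$ is also the capacity, in bits, for computing $\sum_i\beta_iW_i$ with nonzero $\beta_i$ over any fixed finite field of characteristic $p$. For example, $\F_{256}$ has the same capacity as $\F_2$.

\section{Gaussian MAC with a fixed characteristic}\label{sec:main}

Define
\begin{equation}\label{eq:rstar}
R^*=\log p\cdot\frac{\log(1+KP)}{\log(Kp^2)}=\frac{C(KP)}{1+\frac12\log_pK}.
\end{equation}

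\begin{theorem}\label{th:main}
Let $K\geq2$, and put
\[
j=\lfloor\log_p(K/2)\rfloor,\qquad t=\lfloor\log K\rfloor,\qquad b=4+10\lfloor\log(p-1)\rfloor .
\]
For every $P>0$,
\begin{align}
C_p(K,P)&\leq\frac{C(2KP)}{j/2+(2/3)^j},\label{eq:many}\\
C_p(K,P)&\leq\frac{C(KP)+4t}{1+t/b}.\label{eq:few}
\end{align}
For $P\geq p^2$, we have $C_p(K,P)\geq R^*$.
\end{theorem}

\begin{corollary}\label{cor:gap}
Let $K\geq2$.

\noindent a) If $P\geq p^2$, then $R^*\leq C_p(K,P)<3R^*$. For fixed $p$, the ratio $C_p(K,P)/R^*$ tends to one as $K\to\infty$, uniformly in $P\geq p^2$. In particular, for fixed $P\geq p^2$ and $\alpha>0$,
\[
\lim_{K\to\infty}C_p(K,P)=\log p,\qquad
\lim_{K\to\infty}C_p(K,K^\alpha)=(1+\alpha)\log p .
\]

\noindent b) For fixed $K$ and $p$, every limit point $d$ of $C_p(K,P)/C(P)$ as $P\to\infty$ satisfies
\[
\frac{\log K}{28\log p}\leq\frac1d-1\leq\frac{\log K}{2\log p}.
\]
For $K=p=2$, we have $2/3\leq d\leq4/5$.

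\noindent c) Fix $K$, and let $p=p(P)\leq\sqrt P$. The gap $C(P)-C_p(K,P)$ stays bounded as $P\to\infty$ if and only if $\liminf\log p/\log P>0$.
\end{corollary}

\begin{remark}
The expression (\ref{eq:rstar}) equals the lattice rate $\frac12\log(\frac1K+P)$ at the point where that rate is $\log p$, i.e., one field symbol per channel use. A quotient of lattices in $\mathbb{R}^n$ needs at most $n$ generators, so it cannot be isomorphic to $\F_p^k$ with $k>n$. Theorem \ref{th:main} describes what can be done beyond this point.
\end{remark}

\begin{remark}
The bounds carry over to trees of Gaussian MACs in the network model of \cite{NCL}. Suppose that all edges point toward the root, that each non-leaf node $v$ has $K_v$ incoming links of power $P_v$, and that the root wants the sum of the messages of the leaves. The capacity is then $\min_vC_p(K_v,P_v)$. It is achieved when every node forwards the sum it decodes. Conversely, keep one leaf behind each incoming link of $v$. Fix all other messages, and all noises other than that at $v$, to values that do not increase the error probability. What remains is a code for the MAC at $v$.
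\end{remark}

We prove the two upper bounds first, then the achievability, and finally the corollary.

\subsection{Partial sums}

Fix a code, and let $\eta=1+P_eL$. For $A\subseteq\{1,\ldots,K\}$, define
\[
S_A=\sum_{i\in A}X_i,\qquad M_A=\sum_{i\in A}W_i,\qquad F_\tau(A)=I(S_A;S_A+Z_\tau).
\]
When a function of sets is evaluated at an integer $m$, we mean its average over all sets of size $m$.

\begin{lemma}\label{lem:basic}
Let $0<\tau\leq1$.

\noindent a) $H(M_A|S_A+Z_\tau)\leq\eta$ for every $A$.

\noindent b) $F_\tau(m)$ is nondecreasing and concave in $m\in\{0,\ldots,K\}$.

\noindent c) $F_\tau(1)\geq L-\eta$ and $F_\tau(K)\leq nC(KP/\tau)$.
\end{lemma}

\begin{IEEEproof}
The messages outside $A$ are independent of $(M_A,S_A+Z_\tau)$. Given these messages and additional independent noise, we can form a channel output from $S_A+Z_\tau$, decode $M$, and deduce $M_A$. Fano's inequality gives a).

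For $i\notin A$, we have
\begin{equation}\label{eq:incr}
F_\tau(A\cup\{i\})-F_\tau(A)=I(X_i;X_i+S_A+Z_\tau).
\end{equation}
This is nonnegative, and by data processing it does not increase when $A$ is enlarged. Averaging over a random ordering of the users gives b).

The first bound in c) follows from a). The second holds because the inputs are independent, so the coordinate variances of their sum add up to at most $nKP$.
\end{IEEEproof}

By c), $L=O(n)$ along any sequence of codes with $P_e\to0$, and hence $\eta=o(n)$. Our task is to show that $F_\tau(m)$ must grow with $m$.

\subsection{Upper bound for many users}

In this subsection, $F=F_{1/2}$. We first make the partial sums symmetric. Let $(W_i',X_i')_{i\leq K}$ be an independent copy of $(W_i,X_i)_{i\leq K}$, and put
\[
T_A=S_A-S'_A,\qquad N_A=M_A-M'_A .
\]
The pair $(T_A,N_A)$ has the same law as $(-T_A,-N_A)$. For nonempty $A$, the variable $N_A$ is uniform on $\F_p^k$, and we define
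\begin{align*}
g(A)&=I(T_A,N_A;\,T_A+Z_1,N_A)=L+I(T_A;T_A+Z_1|N_A),\\
e(A)&=H(N_A|T_A+Z_{1/2}).
\end{align*}
The code is designed for sums, so $N_A$ need not be decodable from the difference $T_A$. The quantity $e(A)$ measures this failure. Both $g$ and $e$ can be bounded with the help of other users.

\begin{lemma}\label{lem:diff}
If $A$ is nonempty and $B$ is disjoint from $A$, then
\begin{align}
g(A)&\leq2F(A\cup B)-F(B)+2\eta,\label{eq:gup}\\
e(A)&\leq F(A\cup B)-F(B)+2\eta.\label{eq:eup}
\end{align}
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app:diff}.
\end{IEEEproof}

The characteristic enters through the next lemma.

\begin{lemma}\label{lem:grow}
If $m\geq1$ and $2pm\leq K$, then
\[
g(pm)\geq g(m)+\frac L2-e(m).
\]
\end{lemma}

\begin{IEEEproof}
There is a $\nu\times\nu$ matrix $G$ with entries in $\{0,\pm1\}$ such that
\[
GG^T=G^TG=p\mathbf{I}_\nu,\qquad \nu\leq p+1 .
\]
For $p=2$, take the Hadamard matrix of order two. For odd $p$, take Paley's conference matrix of order $p+1$ \cite{Paley}. Each row of $G$ has $p$ nonzero entries. Since $GG^T=0$ modulo $p$, the rank of $G$ over $\F_p$ is at most $\nu/2$.

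Choose disjoint sets $A_1,\ldots,A_\nu$ of $m$ users each. For $1\leq r\leq\nu$, put
\[
O^r=\sum_{c}G_{rc}T_{A_c}+Z^r,\qquad N^r=\sum_cG_{rc}N_{A_c},
\]
where the $Z^r$ are independent unit-variance noises. Write $\mathbf{O}=(O^r)_r$ and $\mathbf{N}=(N^r)_r$, and let $\Theta$ be the collection of all messages and their copies. Let $B_r$ be the union of the $p$ sets $A_c$ with $G_{rc}\neq0$. By symmetry and independence, $(O^r,N^r)$ has the law of $(T_{B_r}+Z_1,N_{B_r})$. Therefore
\begin{align}
\sum_rg(B_r)&=\nu L+\sum_r\big[h(O^r|N^r)-h(Z^r)\big]\nonumber\\
&\geq\nu L+I(\Theta;\mathbf{O}|\mathbf{N})\nonumber\\
&\geq\nu L-H(\mathbf{N})+I(\Theta;\mathbf{O})\nonumber\\
&\geq\frac{\nu L}2+I(\Theta;\mathbf{O}),\label{eq:rows}
\end{align}
where the last step uses the bound on the rank.

Applying the invertible matrix $G^T/p$ to $\mathbf{O}$ gives the vectors $T_{A_c}$ in independent noises of variance $1/p\leq1/2$. Hence
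\begin{align*}
I(\Theta;\mathbf{O})&\geq\sum_cI(T_{A_c};T_{A_c}+Z_{1/2})\\
&=\sum_c\big[I(T_{A_c},N_{A_c};\,T_{A_c}+Z_{1/2},N_{A_c})-e(A_c)\big]\\
&\geq\sum_c\big[g(A_c)-e(A_c)\big].
\end{align*}
Substitute this in (\ref{eq:rows}), average over the choice of the sets $A_c$, and divide by $\nu$.
\end{IEEEproof}

We now prove (\ref{eq:many}). Fix $1\leq i\leq j$, and let $q=p^i$, so that $2q\leq K$. For $m\leq q$, average (\ref{eq:eup}) over $|A|=m$ and $|B|=2q-m$. The concavity of $F$ gives
\[
e(m)\leq F(2q)-F(2q-m)+2\eta\leq\frac mq\big[F(2q)-F(q)\big]+2\eta .
\]
Apply Lemma \ref{lem:grow} with $m=1,p,\ldots,p^{i-1}$. These values of $m$ add up to less than $q$, and $g(1)\geq L$. Thus
\[
g(q)\geq\Big(1+\frac i2\Big)L-\big[F(2q)-F(q)\big]-2i\eta .
\]
On the other hand, (\ref{eq:gup}) gives $g(q)\leq2F(2q)-F(q)+2\eta$. We combine the two bounds and use $F(q)\geq F(2p^{i-1})$ to obtain
\begin{equation}\label{eq:rec}
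F(2p^i)\geq\frac23F(2p^{i-1})+\frac13\Big(1+\frac i2\Big)L-o(n).
\end{equation}
Since $F(2)\geq L-o(n)$, induction on (\ref{eq:rec}) yields
\[
F(2p^i)\geq\Big(\frac i2+\Big(\frac23\Big)^i\Big)L-o(n),\qquad0\leq i\leq j .
\]
Finally, $F(2p^j)\leq F(K)\leq nC(2KP)$, which proves (\ref{eq:many}).

\subsection{Upper bound for few users}

The preceding argument gives nothing when $K<2p$. To cover every $K\geq2$, we use the following inequality for discrete variables. It follows the pattern of \cite{GMT,Bukh,WSV}.

\begin{lemma}\label{lem:dilate}
Let $U$ and $V=(Q,J)$ be independent, finitely supported random elements of the group $\ZZ^n\times\F_p^k$, where $J$ is uniform on $\F_p^k$. Then
\[
L-2H(J|Q)\leq\frac b2\big[2H(U+V)-H(U)-H(V)\big].
\]
\end{lemma}

\begin{IEEEproof}
See Appendix \ref{app:dilate}.
\end{IEEEproof}

We also need two estimates on rounding. Let $S\in\mathbb{R}^n$ and $Q\in\ZZ^n$ be functions of the messages with $\|S-Q\|_\infty\leq1$. Then
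\begin{equation}\label{eq:round}
I(S;S+Z_1|Q)\leq\frac n2,\qquad H(Q|S+Z_1)\leq3n .
\end{equation}
The first bound is the capacity of a Gaussian channel with input $S-Q$ of power at most one. For the second, let $E$ be independent and uniform on $[-\frac12,\frac12)^n$. Then
\[
H(Q|S+Z_1)=h(Q+E|S+Z_1)\leq h(Q-S+E-Z_1)\leq\frac n2\log\Big(2\pi e\cdot\frac{25}{12}\Big)<3n .
\]

Take disjoint nonempty sets $A$ and $B$. Let $Q_A$ and $Q_B$ be $S_A$ and $S_B$ rounded to the nearest integer vectors, and put $V=(Q_A,M_A)$ and $U=(Q_B,M_B)$. By (\ref{eq:round}) and Lemma \ref{lem:basic} a),
\begin{align*}
H(V)&\geq I(Q_A;S_A+Z_1)\geq F_1(A)-n/2,\\
H(U)&\geq I(Q_B;S_B+Z_1)\geq F_1(B)-n/2,\\
H(U+V)&\leq F_1(A\cup B)+H(U+V|S_{A\cup B}+Z_1)\leq F_1(A\cup B)+3n+\eta,\\
H(M_A|Q_A)&\leq H(M_A|S_A+Z_1)+I(S_A;S_A+Z_1|Q_A)\leq\eta+n/2 .
\end{align*}
Insert these bounds in Lemma \ref{lem:dilate}, use $b\geq4$, and average over $|A|=|B|=m$. For $2m\leq K$, we get
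\[
F_1(2m)\geq F_1(m)+\frac Lb-4n-2\eta .
\]
Starting from $F_1(1)\geq L-\eta$ and doubling $t$ times gives
\[
nC(KP)\geq F_1(2^t)\geq(1+t/b)L-4tn-o(n).
\]
This proves (\ref{eq:few}).

\subsection{Achievable rate}\label{sec:ach}

We use cosets of the lattice
\[
\Lambda=\{x\in\ZZ^k:\langle v,x\rangle=0\bmod\ell\},
\]
where $\ell$ is a large prime and $k\geq n$. A codeword $x$ represents the message $x\bmod p$, and only its first $n$ entries are transmitted. The receiver recovers all $k$ entries of the integer sum of the codewords.

\vspace{2mm}\noindent{\bf\em Choice of parameters}\vspace{2mm}

Fix $P'<P$. Let $\mu$ be the law of $B+A-A'$, where $B+N$ is binomial with parameters $(2N,\frac12)$, the variables $A$ and $A'$ are uniform on $\{0,\ldots,p-1\}$, and all three are independent. Then $\mu$ is finitely supported, symmetric, and uniform modulo $p$. Its variance is $\sigma^2=N/2+O(1)$ as $N\to\infty$. Put $\gamma=\sqrt{P'}/\sigma$.

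Let $\Sigma$ be a sum of $K$ independent variables with law $\mu$. Let $I_N$ be the mutual information between $\Sigma$ and $\gamma\Sigma$ plus standard Gaussian noise. The entropy of the binomial law and the maximum-entropy bound for integer variables give
\[
H(\mu)\geq H(B)=\tfrac12\log(\pi eN)+o(1),\qquad
H(\Sigma)\leq\tfrac12\log\big(2\pi e(K\sigma^2+\tfrac1{12})\big).
\]
Thus $\limsup_N[H(\Sigma)-H(\mu)]\leq\frac12\log K$. The central limit theorem and the lower semicontinuity of mutual information give $\liminf_NI_N\geq C(KP')$.

For $P\geq p^2$, we have $R^*>\log p$. Take any $\kappa$ with $1\leq\kappa<R^*/\log p$. We can then fix $P'$, $N$, and $\xi>0$ such that $H(\mu)>\log p+2\xi$ and
\begin{equation}\label{eq:cond}
\kappa\big[\log p+H(\Sigma)-H(\mu)+4\xi\big]\leq I_N .
\end{equation}
Let $k=\lfloor\kappa n\rfloor$. By Bertrand's postulate, there is a prime $\ell$ with
\[
0\leq\log\ell-k\big[H(\mu)-\log p-2\xi\big]\leq1 .
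\]
Let $v$ be uniform on $\F_\ell^k$. All integer vectors below have entries bounded independently of $n$. Hence, for large $n$, any two distinct ones have the same inner product with $v$ modulo $\ell$ with probability $1/\ell$.

\vspace{2mm}\noindent{\bf\em Encoding}\vspace{2mm}

Consider first an auxiliary experiment. Draw $x_1,\ldots,x_K\in\ZZ^k$ with independent entries of law $\mu$, independently of $v$, and set
\[
W_i=x_i\bmod p,\qquad D_i=\langle v,x_i\rangle\bmod\ell .
\]
User $i$ sends the first $n$ entries of $\gamma x_i$, or the zero vector if these violate the power constraint. The latter event has vanishing probability, and we count it as an error.

Each $W_i$ is uniform. Put $a=k[H(\mu)-\log p-\xi]$. By the law of large numbers, the conditional probability of $x_i$ given $W_i$ is at most $2^{-a}$, outside an event of probability $\beta\to0$. The leftover hash lemma \cite{HILL} states that, under this condition and the collision bound above, $(v,W_i,D_i)$ is within total variation distance $\beta+\frac12\sqrt{\ell2^{-a}}$ of uniform. This distance tends to zero. The pairs $(W_i,D_i)$ are independent given $v$, so the whole tuple $(v,(W_i,D_i)_{i\leq K})$ is within $o(1)$ of uniform.

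In the actual code, $v$ and the $D_i$ are uniform and independent of each other and of the messages, and they are known to all parties. User $i$ draws $x_i$ from its conditional law given $(v,W_i,D_i)$ in the auxiliary experiment, taking $x_i=0$ if that law is undefined. The joint laws in the two experiments then differ by $o(1)$. It is therefore enough to bound the error probability in the auxiliary one.

\vspace{2mm}\noindent{\bf\em Decoding}\vspace{2mm}

Let $s=\sum_ix_i$. Its entries are independent copies of $\Sigma$, and $n$ of them are observed in noise. Let $\mathcal{L}(Y)$ be the set of vectors whose posterior probability under this model is at least $2^{-kH(\Sigma)+nI_N-k\xi}$. Then
\[
|\mathcal{L}(Y)|\leq2^{kH(\Sigma)-nI_N+k\xi},
\]
and $s\in\mathcal{L}(Y)$ with probability tending to one. The receiver chooses any $\hat s\in\mathcal{L}(Y)$ with
\begin{equation}\label{eq:check}
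\langle v,\hat s\rangle=\sum_iD_i\pmod\ell,
\end{equation}
and outputs $\hat s\bmod p$.

The vector $s$ satisfies (\ref{eq:check}), and $s\bmod p=M$. Since $v$ is independent of $(x_1,\ldots,x_K,Y)$, the probability that another member of the list satisfies (\ref{eq:check}) is at most
\begin{equation}\label{eq:false}
\frac1\ell\,2^{kH(\Sigma)-nI_N+k\xi}\leq2^{-k\xi},
\end{equation}
by (\ref{eq:cond}). The error probability thus vanishes. Fixing $v$, the $D_i$, and the randomness of the encoders at suitable values gives deterministic codes. Their rate tends to $\kappa\log p$, which can be arbitrarily close to $R^*$. This completes the proof of Theorem \ref{th:main}.

\subsection{Gap between the upper and lower bounds}

We now prove Corollary \ref{cor:gap}. For a), note that $K<2p^{j+1}\leq p^{j+2}$ and $C(2KP)\leq C(KP)+\frac12$. Also, $KP\geq4K$. Hence (\ref{eq:rstar}) and (\ref{eq:many}) give
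\[
\frac{C_p(K,P)}{R^*}\leq\Big(1+\frac1{\log(4K)}\Big)\frac{j+4}{j+2(2/3)^j}.
\]
The first factor is at most $4/3$. The second is at most $2$ for $j\geq4$, and direct evaluation shows that it is at most $15/7$ for $j\leq3$. The product is therefore less than $3$. Neither factor depends on $P$, and both tend to one as $K\to\infty$ with $p$ fixed. The two limits follow from (\ref{eq:rstar}).

For b), Theorem \ref{th:main} gives $t/b\leq1/d-1\leq\frac12\log_pK$. We have $t\geq\frac12\log K$ and $b\leq14\log p$. For $K=p=2$, we have $t/b=1/4$.

For c), fixing the messages of all but two users shows that $C_p(K,P)\leq C_p(2,P)$. Then (\ref{eq:few}) gives
\[
C(P)-C_p(K,P)\geq\frac{C(P)}{5+10\log p}-\frac92 ,
\]
so a bounded gap requires $\liminf\log p/\log P>0$. Conversely, for $p\leq\sqrt P$,
\[
\frac12\log P-C_p(K,P)\leq\frac12\log P-\frac{\log p\,\log P}{\log(Kp^2)}\leq\frac{\log K\,\log P}{4\log p},
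\]
which is bounded under that condition.

\section{Gaussian MAC with unknown polarities}\label{sec:sign}

In this section, $p=2$, and the channel is
\[
Y=\sum_{i=1}^K\epsilon_iX_i+Z_1 .
\]
The polarities $\epsilon_i\in\{\pm1\}$ are constant over the block and unknown to the transmitters. The error probability must vanish for every choice of them. We denote the capacity for computing the XOR by $C^\pm(K,P)$. Let
\[
\lambda(x)=\lfloor\log x\rfloor+\frac{x}{2^{\lfloor\log x\rfloor}}-1,\qquad x\geq1,
\]
be the linear interpolation of $\log x$ between consecutive powers of two.

\begin{theorem}\label{th:sign}
Let $K\geq2$ and $P\geq4$. Whether or not the receiver knows the polarities,
\begin{equation}\label{eq:sign}
\frac{\log(1+KP)}{2+\log K}\leq C^\pm(K,P)\leq\frac{\log(1+KP)}{2+\lambda(K)}.
\end{equation}
The two bounds coincide when $K$ is a power of two. In particular,
\[
C^\pm(2,P)=\frac13\log(1+2P).
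\]
For every other $K$, their ratio is less than $1.025$.
\end{theorem}

The last statement holds because $\log x-\lambda(x)<0.087$ for all $x\geq1$, and $2+\lambda(K)\geq3.5$ for $K\geq3$.

\begin{remark}
The upper bound also applies on the ordinary channel (\ref{eq:mac}) to codes for which each user has a vector $c_i$ with $X_i(w+c_i)=-X_i(w)$ for all $w$. For such a code, a known change of polarity only shifts the XOR by a known vector. An example is a binary linear code that contains the all-one word, followed by any real linear map of its $\pm1$ symbols.
\end{remark}

\subsection{Upper bound}

We may assume that the receiver knows the polarities. For a set $A$ with given signs, let $S_A=\sum_{i\in A}\epsilon_iX_i$. Let $f(m)$ be the average of $I(S_A;S_A+Z_1)$ over all sets of size $m$ and all signs. Lemma \ref{lem:basic} applies to each choice of signs, with $\eta$ defined by the largest error probability. Thus $f(1)\geq L-\eta$ and $f(K)\leq nC(KP)$.

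For disjoint nonempty $A$ and $B$, consider
\[
O_+=S_A+S_B+Z_1,\qquad O_-=S_A-S_B+Z_1' .
\]
Addition and subtraction agree in characteristic two, so both observations reveal the same variable $M_{A\cup B}$. Hence
\[
I(O_+;O_-)\geq H(M_{A\cup B})-H(M_{A\cup B}|O_+)-H(M_{A\cup B}|O_-)\geq L-2\eta .
\]
The vectors $(O_+\pm O_-)/2$ are $S_A$ and $S_B$ in independent noises of variance $\frac12$. Since $O_+$ and $O_-$ are independent given $(S_A,S_B)$,
\begin{align*}
I(S_A,S_B;O_+)+I(S_A,S_B;O_-)&=I(S_A,S_B;O_+,O_-)+I(O_+;O_-)\\
&\geq I(S_A;S_A+Z_1)+I(S_B;S_B+Z_1)+L-2\eta .
\end{align*}
Averaging over sets and signs gives, for $2\leq m\leq K$,
\[
2f(m)\geq f(\lfloor m/2\rfloor)+f(\lceil m/2\rceil)+L-2\eta .
\]
The function $\lambda$ is linear between consecutive integers and satisfies $\lambda(2x)=\lambda(x)+1$. Therefore
$2\lambda(m)=\lambda(\lfloor m/2\rfloor)+\lambda(\lceil m/2\rceil)+2$.
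By induction,
\[
f(m)\geq\Big(1+\frac{\lambda(m)}2\Big)(L-2\eta).
\]
Taking $m=K$ proves the upper bound in (\ref{eq:sign}).

\subsection{Achievability}

We use the code of Section \ref{sec:ach} with $p=2$, and we do not assume that the receiver knows the polarities. Since $\mu$ is symmetric, the joint law of $\sum_i\epsilon_ix_i$ and its noisy observation is the same for all signs. The same list $\mathcal{L}(Y)$ therefore contains this sum with probability tending to one. In place of (\ref{eq:check}), the receiver requires that
\[
\langle v,\hat s\rangle=\sum_i\epsilon_i'D_i\pmod\ell\quad\text{for some }\epsilon'\in\{\pm1\}^K .
\]
Every vector of the form $\sum_i\epsilon'_ix_i$ equals $M$ modulo two. By (\ref{eq:false}), any other member of the list is accepted with total probability at most $2^K2^{-k\xi}$. The sum of the error probabilities over the $2^K$ channels thus vanishes, so one deterministic code serves all of them. Its rate approaches $R^*$, which is the lower bound in (\ref{eq:sign}).

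\section{Conclusion}\label{sec:concl}

The Gaussian MAC does not imitate a linear MAC over a given finite field to within a constant gap. Any fixed characteristic costs degrees of freedom, and a constant gap requires a characteristic that grows as a power of $P$. For $P\geq p^2$, puncturing a lattice of higher rank achieves $R^*$. This rate is asymptotically optimal as $K\to\infty$ for fixed $p$, and it is exactly optimal for the XOR with unknown polarities when $K$ is a power of two.

We have not shown that $R^*$ is the capacity of the ordinary channel for finite $K$. The smallest open case is the XOR of two users, where the degrees of freedom lie between $2/3$ and $4/5$. By Theorem \ref{th:sign}, a code that exceeds $2/3$ must fail when one of its inputs is negated.

\appendices

\section{Proof of Lemma \ref{lem:diff}}\label{app:diff}

Consider the two observations
\[
O_1=S_A+S_B+Z_{1/2},\qquad O_2=S'_A+S_B+Z'_{1/2},
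\]
which share the term $S_B$. Lemma \ref{lem:basic} a) applies to each of them, and $N_A=(M_A+M_B)-(M'_A+M_B)$. Hence $H(N_A|O_1,O_2)\leq2\eta$.

Let $\Theta_A=(W_i,W_i')_{i\in A}$. The observations are independent given $(\Theta_A,S_B)$, so
\begin{align*}
2F(A\cup B)&\geq I(\Theta_A,S_B;O_1,O_2)\\
&=I(\Theta_A;O_1,O_2)+I(S_B;O_1,O_2|\Theta_A)\\
&\geq I(\Theta_A;O_1,O_2,N_A)-2\eta+F(B)\\
&\geq g(A)-2\eta+F(B).
\end{align*}
The last step holds because $O_1-O_2$ is $T_A$ plus unit-variance noise. This proves (\ref{eq:gup}).

For (\ref{eq:eup}), let $O=T_A+Z_{1/2}$. Then $O+O_2$ is $S_A+S_B$ plus unit-variance noise. Applying Lemma \ref{lem:basic} a) to $O+O_2$ and to $O_2$ gives $H(N_A|O,O_2)\leq2\eta$. Moreover, $(N_A,O)\to S_A'\to O_2$ is a Markov chain. Therefore
\[
e(A)\leq I(N_A;O_2|O)+2\eta\leq I(S'_A;O_2)+2\eta=F(A\cup B)-F(B)+2\eta .
\]
\hfill$\Box$

\section{Proof of Lemma \ref{lem:dilate}}\label{app:dilate}

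We use two standard inequalities for finitely supported variables in an abelian group \cite{KV,Tao}. If $E$ is independent of the pair $(A,B)$, then
\begin{equation}\label{eq:tri}
H(A+B)\leq H(A-E)+H(B+E)-H(E).
\end{equation}
Indeed, $H(A-E,B+E)=H(A+B)+H(A-E|A+B)\geq H(A+B)+H(E)$. If $A$, $B$, and $E$ are mutually independent, then
\begin{equation}\label{eq:sub}
H(E+A+B)\leq H(E+A)+H(E+B)-H(E),
\end{equation}
which restates $I(A;E+A+B)\leq I(A;E+A)$.

Let $\delta=2H(U+V)-H(U)-H(V)$, which is nonnegative. Let $V'$ and $V''$ be further independent copies of $V$, and define
\[
\phi(a)=H(V-aV')-H(V),\qquad a\in\ZZ .
\]
Inequality (\ref{eq:tri}) with $(A,B,E)=(V,-V',-U)$ gives $\phi(1)\leq\delta$. Inequality (\ref{eq:sub}) with $E=U$, together with $H(V+V')\leq H(U+V+V')$, gives $\phi(-1)\leq\delta$.

Next, apply (\ref{eq:tri}) with $(A,B,E)=(V-aV',-V',V'')$, and then (\ref{eq:sub}) with $E=V$. We obtain
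\[
H(V-(a+1)V')\leq H(V-aV'-V'')+\phi(1)\leq H(V)+\phi(a)+2\phi(1).
\]
Thus $\phi(a+1)\leq\phi(a)+2\delta$, and in particular $\phi(2)\leq3\delta$.

If $p$ is odd, multiplication by two is injective on $\ZZ^n\times\F_p^k$. Then (\ref{eq:tri}) with $(A,B,E)=(V,-2aV',2V'')$ gives
\[
\phi(2a)\leq\phi(2)+\phi(a)\leq\phi(a)+3\delta .
\]
Following the binary expansion of $p-1$, we conclude that
\[
\phi(p-1)\leq\big(1+5\lfloor\log(p-1)\rfloor\big)\delta .
\]
For $p=2$, this is just $\phi(1)\leq\delta$. In all cases, therefore,
\begin{equation}\label{eq:phi}
\phi(-1)+\phi(p-1)\leq\frac b2\,\delta .
\end{equation}

Write $V'=(Q',J')$. The variables $V+V'$ and $V-(p-1)V'$ have the same second component $J+J'$, whose entropy is $L$. The difference of their first components is $pQ'$, so together they determine $Q'$ and $Q$. By submodularity,
\[
H(V+V')+H(V-(p-1)V')\geq L+2H(Q)=L+2H(V)-2H(J|Q).
\]
Hence $\phi(-1)+\phi(p-1)\geq L-2H(J|Q)$, and (\ref{eq:phi}) completes the proof. \hfill$\Box$

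\end{document}
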